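# Adaptively Perturbed Mirror Descent Needs a Common Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Adaptively Perturbed Mirror Descent (APMD) when the players use the same parameters but do not update their slingshot strategies in the same rounds. For the squared $\ell^2$-distance, we prove that APMD converges in every monotone game if and only if the players' counters agree exactly. A delay of one round can prevent convergence, even in a three-player zero-sum polymatrix game with three actions per player. Concave-convex games are an exception and tolerate every delay. In these games, and in all monotone games with synchronized counters, a constant update interval yields the tight last-iterate rate $\Theta(1/\sqrt T)$. Finally, updating at independent random times restores convergence in all monotone games.

## 1. Introduction

This paper concerns learning in monotone games, a class that contains concave-convex games and zero-sum polymatrix games. Plain gradient ascent need not converge in these games. Payoff perturbation stabilizes it: each player is penalized for moving away from an anchoring, or *slingshot*, strategy, which she periodically replaces by her current strategy (Perolat et al., 2021; Abe et al., 2023).

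Abe et al. (2024) formulated this scheme as APMD. They proved a last-iterate rate of $\mathcal O(\ln T/\sqrt T)$ when the update interval is $T_\sigma=\Theta(\ln T)$. Their algorithm is written for an individual player, who keeps her own counter. Their analysis, however, requires all counters to agree, because it treats each interval as an approximate proximal step for the whole profile. Players who begin learning at different times have no reason to satisfy this requirement.

We ask whether the requirement is real. One might expect a short delay to be harmless, since the dynamics contracts between updates and the intervals can be made long.

Our contributions are threefold. First, we show that **every nonzero delay causes non-convergence in some game**. The game can be a two-player quadratic monotone game or a three-player zero-sum polymatrix game. Second, we prove the rate $\mathcal O(\sqrt{T_\sigma/T})$ for synchronized players in any monotone game, and for arbitrary delays in any concave-convex game. The interval may be constant, which removes both the logarithm and the need to know $T$. We also give a matching lower bound for APMD. Third, we show that random update times make a common clock unnecessary.

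## 2. Preliminaries

**Monotone games.** Player $i\in[N]$ has a compact convex strategy space $\mathcal X_i$ and a differentiable payoff $v_i$ on $\mathcal X=\prod_i\mathcal X_i$. Write $V=(\nabla_{\pi_i}v_i)_{i\in[N]}$. The game is monotone and $L$-smooth if, for all $\pi,\pi'\in\mathcal X$,
$$\langle V(\pi)-V(\pi'),\pi-\pi'\rangle\le0,\qquad \|V(\pi)-V(\pi')\|\le L\|\pi-\pi'\|.$$
A *concave-convex game* has two players with payoffs $v$ and $-v$, where $v$ is concave in $\pi_1$ and convex in $\pi_2$. A *zero-sum polymatrix game* has $v_i=\sum_{j\ne i}\pi_i^\top M^{(i,j)}\pi_j$ with $M^{(j,i)}=-(M^{(i,j)})^\top$. Both are monotone.

**Nash equilibrium and gap function.** The Nash equilibria are the zeros of the continuous function
$$\mathrm{GAP}(\pi)=\max_{\tilde\pi\in\mathcal X}\langle V(\pi),\tilde\pi-\pi\rangle .$$

**Problem setting.** In round $t$, player $i$ plays $\pi_i^t$ and observes $\nabla_{\pi_i}v_i(\pi^t)$ without noise. Both the perturbation and the proximal regularizer are the squared $\ell^2$-distance, as in the rate theorems of Abe et al. (2024).

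**Other notations.** We write $\Pi$ for Euclidean projection and $N_{\mathcal X}$ for the normal cone, and set $\zeta=\max_{\mathcal X}\|V\|$.

## 3. APMD with Offset Counters

### 3.1 Slingshot Strategy Update

The players share a learning rate $\eta>0$, a perturbation strength $\mu>0$, and an interval $T_\sigma$. Player $i$ has her own *offset* $\tau_i\in\{0,\dots,T_\sigma-1\}$. Starting from $\sigma_i^0=\pi_i^0$, she computes
$$\pi_i^{t+1}=\Pi_{\mathcal X_i}\!\left(\pi_i^t+\eta\nabla_{\pi_i}v_i(\pi^t)-\eta\mu(\pi_i^t-\sigma_i^t)\right),$$
$$\sigma_i^{t+1}=\begin{cases}\pi_i^{t+1}&\text{if }t+1\equiv\tau_i \pmod{T_\sigma},\\ \sigma_i^t&\text{otherwise.}\end{cases}$$
The original algorithm has all offsets equal to zero.

**Assumption 3.1.** The parameters satisfy $\eta\le\mu/(3\mu^2+4L^2)$ and $T_\sigma\ge c_0/(\eta\mu)$, where $L>0$ and $c_0$ is a sufficiently large absolute constant.

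The bound on $\eta$ is within a factor of two of that in Abe et al. (2024).

### 3.2 Normalized Form

In the proofs we write $z_t=\pi^t$, $\sigma_t=\sigma^t$, $F=-V/\mu$, and
$$n=T_\sigma,\qquad a=\eta\mu,\qquad q=1-a,\qquad S=1-q^n,\qquad \ell=L/\mu .$$
The update becomes
$$z_{t+1}=\Pi_{\mathcal X}\big(qz_t+a\sigma_t-aF(z_t)\big).\tag{1}$$
The bound on $\eta$ gives $a\le1/3$ and $q^2+a^2\ell^2\le\varrho^2:=q(1-3a/4)$. By monotonicity, $z\mapsto qz-aF(z)$ is therefore $\varrho$-Lipschitz.

## 4. Non-Convergence without a Common Clock

### 4.1 Main Results

We say that APMD *fails* in a game if the game has a unique Nash equilibrium and there is $c>0$ such that
$$\liminf_{t\to\infty}\mathrm{GAP}(\pi^t)\ge c$$
for almost every initial profile in a neighborhood of that equilibrium.

**Theorem 4.1.** Fix any parameters satisfying Assumption 3.1.

1. For any offsets $\tau_1\ne\tau_2$, APMD fails in some $L$-smooth two-player monotone game with quadratic payoffs and $\mathcal X_1=\mathcal X_2=[-1,1]^4$.
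2. For any offsets $\tau_1=\tau_2\ne\tau_3$, APMD fails in some $L$-smooth three-player zero-sum polymatrix game in which each player mixes over three actions.

These games depend on $T_\sigma$. The next theorem shows that letting the interval grow with the horizon is no remedy.

**Theorem 4.2.** Fix $\eta,\mu,L$ as in Assumption 3.1 and offsets $(0,0,\tau)$ with $\tau\ge4$. There are a game as in Theorem 4.1(2), an initial profile, and $c>0$ such that $\mathrm{GAP}(\pi^t)\ge c$ for all $t$ and all sufficiently large $T_\sigma$.

### 4.2 Proof Sketch of Theorem 4.1

The complete proofs of both theorems are in Appendix A.

**(1) A slow rotation.** We start from a game with a plane of equilibria and add a rotation of small frequency $\theta$ in that plane. Synchronized updates damp this rotation only at order $\theta^2$. Any outward drift of order $\theta$ will therefore prevail.

**(2) The effect of the delay.** Coordinates on one clock follow a rotating coordinate on the other clock and pull back on it. We compute the dependence of this pull on the delay $\tau$ exactly. It is governed by
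$$\Phi(\rho)=a\,\frac{(1-\rho^\tau)(1-\rho^{n-\tau})}{(1-\rho)(1-\rho^n)},\tag{2}$$
where $\rho$ is the complex one-round multiplier of a follower. This function vanishes for $\tau=0$ and is nonconstant for every $0<\tau<n$. That is enough to produce a drift of order $\theta$.

**(3) The constraints.** The followers stay away from the boundary, and the rotating coordinate moves slowly. Hence projections cannot return the trajectory to the equilibrium.

## 5. Last-Iterate Convergence Rates

### 5.1 Synchronized Players and Concave-Convex Games

**Theorem 5.1.** Consider an $L$-smooth monotone game under Assumption 3.1. Suppose that either all offsets are equal or the game is concave-convex. Then $\pi^t$ converges to a Nash equilibrium, and for every $T\ge1$,
$$\mathrm{GAP}(\pi^T)\le C\,\mathrm{diam}(\mathcal X)\big(\mu\,\mathrm{diam}(\mathcal X)+\zeta\big)\sqrt{T_\sigma/T},$$
where $C$ is an absolute constant.

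Adding players with singleton strategy spaces to Theorem 4.1(1) gives the announced characterization.

**Corollary 5.2.** Fix $N\ge2$ and parameters satisfying Assumption 3.1. APMD converges to a Nash equilibrium from every initial profile of every $L$-smooth $N$-player monotone game if and only if $\tau_1=\dots=\tau_N$.

The order in Theorem 5.1 cannot be improved.

**Theorem 5.3.** Under Assumption 3.1, for any offsets and any $T\ge T_\sigma\max(1,\mu^2/L^2)$, there are an $L$-smooth bilinear zero-sum game on $[-1,1]^2$ and an initial profile with $\mathrm{GAP}(\pi^T)\ge c\mu\sqrt{T_\sigma/T}$, where $c>0$ is absolute.

### 5.2 Proof Sketch of Theorem 5.1

The complete proofs are in Appendix B. With a short delay, one player updates her slingshot in the middle of the transient caused by the other. Her new slingshot need not be near any stationary point, however large $T_\sigma$ is.

**(1) Summability.** We bound each player's weighted regret over her own interval. In a concave-convex game, both bounds involve the same payoff function, and their sum shows that the squared residuals are summable.

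**(2) An implicit trajectory.** We run an implicit version of (1) with the slingshots of the actual algorithm. Its distance from the actual trajectory is controlled by its own dissipation. This is why the inner problems need not be solved with increasing accuracy.

**(3) A decreasing potential.** A three-point inequality for concave-convex functions shows that the implicit squared residual, plus a correction, decreases over each cycle. A summable nonincreasing sequence is $\mathcal O(1/k)$.

## 6. Beyond Periodic Updates

Suppose now that in every round player $i$ sets $\sigma_i^{t+1}=\pi_i^{t+1}$ with probability $p_i$, using a fresh independent coin.

**Theorem 6.1.** Let $\eta\le\mu/(3\mu^2+4L^2)$ and $0<p_i\le\eta\mu/16$. In every $L$-smooth monotone game, $\pi^t$ converges almost surely to a Nash equilibrium. Moreover, for an absolute constant $C$,
$$\sum_{t\ge0}\mathbb E\big[\mathrm{GAP}(\pi^t)^2\big]\le \frac{C\,\mathrm{diam}(\mathcal X)^2(\mu\,\mathrm{diam}(\mathcal X)+\zeta)^2}{\min_ip_i}.$$

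The proof is in Appendix C. The bound gives the rate $\mathcal O(1/\sqrt T)$ for a uniformly sampled iterate. We do not claim a last-iterate rate for this variant.

## 7. Related Literature

Payoff perturbation with a moving anchor was developed by Perolat et al. (2021), Abe et al. (2023), and Sokota et al. (2023). The closest result is the rate of Abe et al. (2024), who left its tightness open. Abe et al. (2025) obtain $\mathcal O(\ln T/T)$ with a modified perturbation, again using synchronized counters and $T_\sigma=\Theta(\ln T)$. Other algorithms attain $\mathcal O(1/T)$ (Cai & Zheng, 2023). Our rates concern APMD itself.

Combining summability with a decreasing residual is a standard route to last-iterate rates (Golowich et al., 2020; Cai et al., 2022). Our three-point inequality is a cyclic sum of the elementary inequalities used in convex-concave interpolation (Krivchenko et al., 2024). Shugart & Altschuler (2025) separate quadratic min-max problems from variational inequalities through the constants in their optimal rates. Here the two classes differ in whether a given algorithm converges at all.

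With long intervals and well-separated offsets, APMD resembles cyclic block updates of a resolvent. Chow et al. (2017) prove convergence of cyclic updates for nonexpansive maps under diminishing step sizes, and Combettes & Pesquet (2015) treat random blocks. Our counterexamples are reminiscent of the divergence of three-block ADMM (Chen et al., 2016). The potential in Theorem 6.1 adapts the one used by Alacaoglu & Malitsky (2022) for a randomly refreshed snapshot.

## 8. Conclusion

Exact agreement of the counters is necessary and sufficient for APMD to converge in all monotone games. Concave-convex games retain the tight rate under any offsets, and random updates converge in general. Unequal deterministic intervals, other divergences, and noisy feedback are not covered here.

## A. Proofs for Section 4

### A.1 Linear Dynamics with Two Clocks

Identify $\mathbb C$ with $\mathbb R^2$, and let $F$ be a complex matrix. Each coordinate follows one of two clocks of period $n$. Clock 2 ticks $\tau$ rounds after clock 1, where $0<\tau<n$. Let $[t]_j$ be the last tick of clock $j$ not after $t$, and define
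$$(\mathsf D_jz)_t=\big(z_{t+1}-qz_t-az_{[t]_j}\big)/a .$$
Without projection, (1) reads $\mathsf Dz=-Fz$, where $\mathsf D$ applies the appropriate $\mathsf D_j$ to each coordinate. Let $\mathsf M(F)$ be the matrix sending $(z_0,\sigma_0)$ to $(z_n,\sigma_n)$ in this dynamics. It is polynomial in $F$.

"Periodic" will mean $n$-periodic. For periodic $g$, put $\langle g\rangle=\sum_{t=s-n}^{s-1}aq^{s-1-t}g_t$, where $s$ is a tick of clock 2. Thus $\langle1\rangle=S$. A sequence has *drift* $c$ if $z_{t+n}=z_t+c$. For such a sequence, telescoping gives
$$\langle\mathsf D_2z\rangle=c.\tag{3}$$
The kernel of $\mathsf D_2$ consists of the constants. By counting dimensions, $\mathsf D_2$ is a bijection from sequences with a drift, modulo constants, onto periodic sequences. Let $\beta$ solve $\mathsf D_2\beta=1/S$. It has drift 1.

Call $E\in\mathbb C^{m\times m}$, with clocks assigned to its coordinates, *stable* if $\mathsf M(E)$ has spectral radius below 1. Then $\mathsf D+E$ is invertible on periodic sequences, and in particular $E$ is invertible. For $u\in\mathbb R^m$, define
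$$\psi=(\mathsf D+E)^{-1}\mathsf D(u\beta),\qquad \mathcal R=\langle u^\top E\psi\rangle .$$
Add a coordinate $y\in\mathbb C$ on clock 2, and for $\kappa>0$ set
$$F_\kappa(x,y)=\big(E(x-\kappa uy),\;-\kappa u^\top E(x-\kappa uy)\big),\qquad w=(\kappa u,1).$$
The kernel of $F_\kappa$ is $\mathbb Cw$, and its range is $w^\perp$. If $E$ is monotone, so is $F_\kappa$.

**Lemma A.1.** Suppose that $E$ is stable and $\operatorname{Im}\mathcal R\ne0$. Let $X\subset\mathbb C^m$ and $Y\subset\mathbb C$ be compact convex sets containing the balls of radius $d$ about 0. For every small $\kappa>0$ and every matrix $K$ with $w^*Kw=\mathrm i$, there are arbitrarily small real $\theta$ such that $F=F_\kappa+\theta K$ is invertible, and (1) on $X\times Y$ satisfies $\liminf|y_t|\ge d/4$ for almost every initial point near 0.

*Proof.* **An unstable eigenvalue.** For $F=\operatorname{diag}(E,0)$, the coordinate $y$ is constant after its first tick. Hence 1 is a simple eigenvalue of $\mathsf M(F)$, and its left eigenvector is a convex combination of $y$ and $\sigma^y$. This eigenvalue $\lambda$ and its eigenvectors continue analytically to nearby $F$.

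At $\theta=0$ we have $\lambda=1$, with the constant solution $w$. Differentiate the corresponding solution $z_{t+n}=\lambda z_t$ in $\theta$ at 0, and write $\Lambda=\partial_\theta\lambda$. The derivative $\dot z$ has drift $\Lambda w$ and satisfies $\mathsf D\dot z=-F_\kappa\dot z-Kw$.

Since $Kw-(0,\mathrm i)\in w^\perp$, adding a constant to $\dot z$ replaces $Kw$ by $(0,\mathrm i)$. The sequence $\chi=u\dot y-\dot x/\kappa$ is periodic, and
$$(\mathsf D+E)\chi=\mathsf D(u\dot y),\qquad \mathsf D_2\dot y=-\mathrm i-\kappa^2u^\top E\chi .$$
The first equation expresses $\chi$ as a linear function of $\mathsf D_2\dot y$. This function is independent of $\kappa$ and sends 1 to $S\psi$. So, for small $\kappa$, the equations determine $\chi=-\mathrm iS\psi+\mathcal O(\kappa^2)$ independently of $K$. By (3),
$$\Lambda=-\mathrm iS+\mathrm iS\kappa^2\mathcal R+\mathcal O(\kappa^4).\tag{4}$$
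Thus $\operatorname{Re}\Lambda\ne0$ for small $\kappa$, and $|\lambda|>1$ for small $\theta$ of the appropriate sign. The simple zero eigenvalue of $F_\kappa$ has derivative $\mathrm i/\|w\|^2$ in $\theta$, so $F$ is invertible.

**The projections.** Put $\vartheta=\kappa+|\theta|\|K\|$, which can be made arbitrarily small. On $X\times Y$ we have $F(x,y)=(Ex,0)+\mathcal O(\vartheta)$. By stability, $x_t=\mathcal O(\|x_0\|+\vartheta)$ as long as the projection onto $X$ is inactive. It therefore remains inactive if $x_0$ is small.

Nonexpansiveness gives $|y_{t+1}-\sigma_t^y|\le q|y_t-\sigma_t^y|+a\,\mathcal O(\vartheta)$. Consequently $y_t-\sigma_t^y=\mathcal O(\vartheta)$, and $y$ moves by $\mathcal O(\vartheta)$ in any $n$ rounds.

Let $\varphi_k$ be the left eigenvector for $\lambda$ applied to $(z_{kn},\sigma_{kn})$. Then $\varphi_k=y_{kn}+\mathcal O(\vartheta)$. There are two cases.

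- If $|\varphi_k|\le d/2$, no projection acts in the next $n$ rounds, and $\varphi_{k+1}=\lambda\varphi_k$.
- Otherwise, $|\varphi_{k+1}|\ge d/2-\mathcal O(\vartheta)\ge d/3$.

Unless $\varphi_0=0$, the sequence $|\varphi_k|$ reaches $d/3$ and never falls below it again. From then on, $|y_t|\ge d/4$. Finally, $\varphi_0$ is a nonzero linear function of $z_0$. ∎

If $F$ is also monotone, then $\mathrm{GAP}(z)\ge\mu\max_{\tilde z}\langle Fz,-\tilde z\rangle\ge\mu d\|Fz\|$. Thus 0 is the unique equilibrium and APMD fails. Below we take $\|E\|\le\ell/2$ and $K$ skew-Hermitian, so the games are $L$-smooth and are monotone whenever $E$ is.

**Lemma A.2.** The rational function $r(s)=s\langle(\mathsf D_1+s)^{-1}\mathsf D_1\beta\rangle$ equals $S\,\Phi(q-as)$ plus a real constant.

*Proof.* Place a tick of clock 1 at time 0, and put $\rho=q-as$. For $0\le t<n$,
$$(\mathsf D_1\beta)_t=1/S+\beta_\tau-\beta_0-\mathbf 1_{t<\tau}.$$
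Hence $\psi=(\mathsf D_1+s)^{-1}\mathsf D_1\beta$ satisfies $\psi_{t+1}=\rho\psi_t+\text{const}-a\mathbf 1_{t<\tau}$. Summing geometric series and using $\psi_n=\psi_0$ gives $\psi_0-\psi_\tau=\Phi(\rho)$.

Now $s\psi=\mathsf D_1\beta-\mathsf D_1\psi$ and $\mathsf D_1\psi=\mathsf D_2\psi+\psi_\tau-\psi_0$. By (3), $r(s)=\langle\mathsf D_1\beta\rangle+S\Phi(\rho)$. ∎

We will use that $\Phi(\rho)\sim a/\rho$ as $\rho\to\infty$. We also need a test for stability. Between consecutive ticks, a solution of $\mathsf D_jx=-sx$ is multiplied by
$$\frac{1+s\rho^n}{1+s},\qquad\rho=q-as.\tag{5}$$
For small $s>0$ this lies in $(0,1)$. For $s=\mathrm i\omega$ with $0<|\omega|\le\ell$, we have $|\rho|^2\le q$ and $|\operatorname{Im}\rho^n|\le na|\omega||\rho|^{n-1}$. Since $an\ge c_0$,
$$|1+s\rho^n|^2\le1+\omega^2\big(2naq^{(n-1)/2}+q^n\big)<1+\omega^2 .$$
Both kinds of scalar are therefore stable.

### A.2 Proof of Theorem 4.1

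**Two players.** Put $x_1,x_2$ on clock 1 and $x_3,y$ on clock 2. Let
$$E=\begin{pmatrix}s_1&0&\mathrm i\gamma\\0&s_2&-\mathrm i\gamma\\ \gamma&-\gamma&s_3\end{pmatrix},\qquad u=(1,1,0),\qquad K=\frac{\mathrm i}{2\kappa}(e_1e_y^\top+e_ye_1^\top).$$
With $\mathsf R_j=(\mathsf D_1+s_j)^{-1}$, expanding $\psi$ in the real parameter $\gamma$ gives
$$\operatorname{Im}\mathcal R=\gamma^2\big\langle(s_1\mathsf R_1-s_2\mathsf R_2)(\mathsf D_2+s_3)^{-1}(\mathsf R_1-\mathsf R_2)\mathsf D_1\beta\big\rangle+\mathcal O(\gamma^4).$$
The coefficient of $\gamma^2$ is rational in $(s_1,s_2,s_3)$. Multiply it by $s_3$, let $s_3\to\infty$, and then let $s_2\to\infty$. The limit is $-r'(s_1)$, which is not identically zero by Lemma A.2. We can thus choose small positive $s_j$ for which the coefficient is nonzero. For small $\gamma\ne0$, the matrix $E$ is then monotone and stable, and $\operatorname{Im}\mathcal R\ne0$.

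Give $(x_1,x_2)$ to player 1 and $(x_3,y)$ to player 2. Their diagonal blocks in $F$ are $\operatorname{diag}(s_1,s_2)$ and $\operatorname{diag}(s_3,\kappa^2(s_1+s_2))$, which are symmetric as real matrices. In real coordinates, $F$ therefore comes from the payoffs
$$v_i=-\mu\big(\tfrac12z_i^\top F_{ii}z_i+z_i^\top F_{ij}z_j\big),\qquad j\ne i.$$
Lemma A.1 applies.

**Three players.** Put $x_1,x_2$ on clock 1. For small $\omega_1,\omega_2>0$, let
$$E=\operatorname{diag}(\mathrm i\omega_1,-\mathrm i\omega_2),\qquad u=(\omega_1^{-1/2},\omega_2^{-1/2}),\qquad K=\mathrm i\omega_1\kappa^{-2}e_1e_1^\top .$$
By Lemma A.2,
$$\operatorname{Im}\mathcal R=S\big(\phi(\omega_1)-\phi(\omega_2)\big),\qquad \phi(\omega)=\omega^{-1}\operatorname{Im}\Phi(q-\mathrm ia\omega).$$
The function $\phi$ is rational and asymptotic to $\omega^{-2}$ at infinity. It is thus nonconstant on every interval, and we can choose $\omega_1,\omega_2$ with $\operatorname{Im}\mathcal R\ne0$. Here
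$$F=\mathrm i\begin{pmatrix}\omega_1(1+\theta\kappa^{-2})&0&-\kappa\sqrt{\omega_1}\\0&-\omega_2&\kappa\sqrt{\omega_2}\\-\kappa\sqrt{\omega_1}&\kappa\sqrt{\omega_2}&0\end{pmatrix}.$$
Give $\operatorname{Re}x$ to player 1, $\operatorname{Im}x$ to player 2, and $y$ to player 3. As a real $6\times6$ matrix, $F$ is skew-symmetric, and its three diagonal blocks vanish.

Choose $B\in\mathbb R^{2\times3}$ with $BB^\top=I$ and $B\mathbf 1=0$. The map $\pi_i\mapsto B\pi_i$ sends the simplex isometrically onto a triangle centered at 0. The matrices $M^{(i,j)}=-\mu B^\top F_{ij}B$ define a zero-sum polymatrix game whose dynamics in these coordinates is (1). Lemma A.1 applies. ∎

### A.3 Proof of Theorem 4.2

Fix $\tau\ge4$ and let $n\to\infty$ in the three-player construction. For $|\rho|<1$, we have $\Phi(\rho)\to a\sum_{j<\tau}\rho^j$. The limit of $\phi$ is a polynomial whose $\omega^2$-coefficient is $a^4\sum_{j<\tau}\binom j3q^{j-3}>0$. We can therefore fix $\omega_1,\omega_2$ so that $\operatorname{Im}\mathcal R$ has a nonzero limit.

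For complex $F$ near $\operatorname{diag}(E,0)$, the norm $\|qI-aF\|$ is uniformly below 1. Hence $\mathsf M(F)$ converges uniformly there as $n\to\infty$. The multipliers (5) tend to $1/(1+\mathrm i\omega_1)$ and $1/(1-\mathrm i\omega_2)$, so the eigenvalue 1 remains simple in the limit.

By Cauchy's estimates, $\lambda$ and its left eigenvector have derivatives bounded uniformly in large $n$. In particular, the remainder in (4), which may be computed with $K=\operatorname{diag}(0,\mathrm i)$, is uniform. The estimates on the projections are also uniform, because $|\rho|$ and the moduli of (5) stay bounded away from 1.

A single choice of $\kappa$ and $\theta$ thus works for all large $n$. Starting with $x_0=0$ and $|y_0|=d$ gives $|y_t|\ge d/4$ for all $t$. ∎

## B. Proofs for Section 5

In this appendix, $C$ and $\mathcal O(\cdot)$ hide absolute constants independent of $c_0$. For vectors, $\mathcal O(\cdot)$ refers to the norm. Put
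$$R=\mathrm{diam}(\mathcal X)+\zeta/\mu,\qquad \varepsilon=q^{n/8}\le e^{-c_0/8},\qquad A=F+N_{\mathcal X}.$$
The operator $A$ is monotone, and $\mathrm{GAP}(z)\le\mu\,\mathrm{diam}(\mathcal X)\|h\|$ for every $h\in A(z)$.

Relabel the players and move the time origin forward by fewer than $n$ rounds. We may then write $z=(x,y)$, where $x$ updates its slingshot at times $kn$ and $y$ at times $kn+\tau$, with $0\le\tau\le n/2$. In the synchronized case, $\tau=0$, the block $x$ is the whole profile, and $y$ is absent. We set $\sigma_{-1}=\sigma_0$.

### B.1 Basic Inequalities

In the concave-convex case, write $F=(\nabla_xf,-\nabla_yf)$ with $f$ convex-concave. For $h\in A(z)$ and $h'\in A(z')$, passing through the point $(x',y)$ gives
$$f(z)-f(z')\le\langle h^x,x-x'\rangle+\langle h'^y,y'-y\rangle.\tag{6}$$
Take three points in the graph of $A$, with successive increments $D_1,D_2$ in $z$ and $\delta_1,\delta_2$ in $h$. Summing (6) cyclically yields
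$$\Xi:=\langle\delta_1,D_1\rangle+\langle\delta_2,D_2\rangle+\langle\delta_2^x,D_1^x\rangle+\langle\delta_1^y,D_2^y\rangle\ge0.\tag{7}$$

Define residuals $h_t\in A(z_t)$ by $h_0=F(z_0)$ and
$$h_{t+1}=F(z_{t+1})+\big(qz_t+a\sigma_t-aF(z_t)-z_{t+1}\big)/a.$$
Let $b_t=h_t+z_t-\sigma_t$ and $b_t^-=h_t+z_t-\sigma_{t-1}$.

**Lemma B.1.** For any update schedule, $\|z_{t+1}-z_t\|\le a\|b_t\|$ and $\|b_{t+1}^-\|\le\varrho\|b_t\|$. For every player $i$ and $w\in\mathcal X_i$,
$$\begin{aligned}\|z_{i,t+1}-w\|^2\le{}&q\|z_{i,t}-w\|^2+a\|\sigma_{i,t}-w\|^2\\&-a\big(\|z_{i,t}-\sigma_{i,t}\|^2+2\langle F_i(z_t),z_{i,t}-w\rangle-a\|b_{i,t}\|^2\big).\end{aligned}\tag{8}$$

*Proof.* For the first bound, compare (1) with $z_t=\Pi_{\mathcal X}(z_t+a(h_t-F(z_t)))$. The second follows from
$$ab_{t+1}^-=(qz_t-aF(z_t))-(qz_{t+1}-aF(z_{t+1})).$$
For (8), drop the index $i$ and put $g=F(z_t)+z_t-\sigma_t$. The projection inequality gives
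$$\|z_{t+1}-w\|^2\le\|z_t-w\|^2-\|z_{t+1}-z_t\|^2-2a\langle g,z_{t+1}-w\rangle.$$
Since $b_t-g$ is normal at $z_t$, we have $\langle g,z_t-z_{t+1}\rangle\le\langle b_t,z_t-z_{t+1}\rangle$. Apply Young's inequality and expand $2\langle z_t-\sigma_t,z_t-w\rangle$. ∎

### B.2 The Implicit Trajectory

Starting from $(\hat z_0,\hat h_0)=(z_0,h_0)$, define
$$\hat z_{t+1}=q\hat z_t+a\sigma_t-a\hat h_{t+1},\qquad \hat h_{t+1}\in A(\hat z_{t+1}).$$
Each step is a continuous variational inequality on a compact convex set, so it has a solution. The slingshots $\sigma_t$ are those of the actual algorithm. Define $\hat b_t$ and $\hat b_t^-$ as above, and put $e_t=z_t-\hat z_t$.

**Lemma B.2.** Suppose that $\sigma_t=\sigma$ during a phase $s\le t<s'$. Put
$$Q=q^{s'-s},\quad D=\hat z_{s'}-\hat z_s,\quad \delta=\hat h_{s'}-\hat h_s,\quad \xi=D+(1-Q)\hat b_s .$$
Then $\hat b_{s'}^-=Q\hat b_s+\xi+\delta$ and $\|\hat b_{s'}^-\|\le Q\|\hat b_s\|$. Moreover, there is $W\in[0,\|\hat b_s\|^2]$ such that
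$$\|\hat h_s\|^2-\|\hat h_{s'}\|^2\ge2\langle\delta,\hat z_{s'}-\sigma\rangle+\|\xi\|^2+W,\tag{9}$$
$$\|\xi+\delta\|^2+(1-Q)W\le Q\big(2\langle\delta,D\rangle+\|\delta\|^2\big),\tag{10}$$
$$\|e_{s'}\|\le\sqrt Q\,\|e_s\|+\sqrt{2W/3}.\tag{11}$$

*Proof.* Take $s=0$ and $s'=m$, and write $b=\hat b_0$. The first identity is $\hat b_m^-=b+D+\delta$. Put $d_t=\hat h_{t+1}-\hat h_t$ and $c_t=\hat b_t+d_t$. Then $\hat z_{t+1}-\hat z_t=-ac_t$ and $\hat b_{t+1}^-=qc_t$. Monotonicity gives
$$\mathcal E_t:=\|\hat b_t\|^2-\|c_t\|^2=\|d_t\|^2-2\langle d_t,c_t\rangle\ge0,$$
which proves the contraction.

Set $W=\sum_{t<m}q^{m-t}\mathcal E_t$. Summation by parts and Cauchy–Schwarz, applied to $D=-a\sum_t c_t$, give
$$W=Q\|b\|^2-Q\sum_{t<m}aq^{-t}\|c_t\|^2-\|\hat b_m^-\|^2\le Q\|b\|^2-\frac{Q\|D\|^2}{1-Q}-\|b+D+\delta\|^2 .$$
Rearranging,
$$W+\frac{\|\xi\|^2}{1-Q}\le-2\langle\delta,b+D\rangle-\|\delta\|^2 .$$
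Substituting $b+D=\hat h_0+\hat z_m-\sigma$ gives (9). Substituting $(1-Q)(b+D)=\xi-QD$ gives (10).

For (11), let $z'$ be the result of the explicit step (1) from $\hat z_t$, and let $\nu_t=\hat h_t-F(\hat z_t)$. Then $u:=z'-\hat z_{t+1}=a(d_t+\nu_t-\nu')$ for some $\nu'\in N_{\mathcal X}(z')$. We have $\langle\nu',u\rangle\ge0$ and
$$\langle\nu_t,u\rangle\le\langle\nu_t,\hat z_t-\hat z_{t+1}\rangle\le\langle\nu_{t+1}-\nu_t,\hat z_{t+1}-\hat z_t\rangle\le-a\langle d_t,c_t\rangle .$$
Thus $\|u\|^2\le a\|d_t\|\|u\|-a^2\langle d_t,c_t\rangle$, which implies $\|u\|^2\le a^2\mathcal E_t$. Hence $\|e_{t+1}\|\le\varrho\|e_t\|+a\sqrt{\mathcal E_t}$. Finally, $\varrho^m\le\sqrt Q$ and
$$\Big(a\sum_{t<m}\varrho^{m-1-t}\sqrt{\mathcal E_t}\Big)^2\le\frac{a^2}{1-\varrho^2/q}\cdot\frac Wq=\frac{4a}{3q}W\le\frac23W.\qquad∎$$

### B.3 Summability

Put $G_k=\|h_{kn}\|+\|b_{kn}^-\|+\|\hat b_{kn}^-\|$, so that $G_0=\mathcal O(R)$.

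A cycle $[kn,(k+1)n)$ has at most two phases. By Lemma B.1, the path length of $z_t$ in a phase is at most twice the initial value of $\|b_t\|$. An update changes $b_t$ and $\hat b_t$ by at most $\|z_t-\sigma_{t-1}\|$. Therefore $G_{k+1}=\mathcal O(G_k)$, and throughout the cycle,
$$h_t,\quad b_t,\quad \hat b_t,\quad z_t-\sigma_t,\quad z_t-z_{(k+1)n}\quad\text{are }\mathcal O(G_k).\tag{12}$$

In the last quarter of the cycle, at least $n/4$ rounds have passed since an update. There, $b_t$ and $z_t-z_{(k+1)n}$ are $\mathcal O(\varepsilon G_k)$, as are $b^-_{(k+1)n}$ and $\hat b^-_{(k+1)n}$. Monotonicity gives $\|h_t-\hat h_t\|\le\|b_t^--\hat b_t^-\|$. Hence, for $k\ge1$,
$$G_k=\|h_{kn}\|+\mathcal O(\varepsilon G_{k-1})=\|\hat h_{kn}\|+\mathcal O(\varepsilon G_{k-1}).\tag{13}$$

**Lemma B.3.** For an equilibrium $z^*$, let $P_k=\|x_{kn}-x^*\|^2+\|y_{kn+\tau}-y^*\|^2$. Then, for $k\ge1$,
$$P_k+\tfrac12G_k^2\le P_{k-1}+\tfrac14G_{k-1}^2.$$

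*Proof.* Write $s=kn$, $G=G_{k-1}$, and $h_s=(p,r)$. Iterate (8) over the $n$ rounds preceding $s$ for $x$, and over those preceding $s+\tau$ for $y$. The respective weights $aq^{s-1-t}$ and $aq^{s+\tau-1-t}$ both sum to $S$.

In the concave-convex case,
$$\langle F^x(z),x-x^*\rangle\ge f(z)-f(z^*),\qquad \langle F^y(z),y-y^*\rangle\ge f(z^*)-f(z).$$
Since the total weights agree, we may replace $f(z^*)$ by $f(z_s)$. With $f_t=f(z_t)-f(z_s)$, the difference $P_{k-1}-P_k$ is thus at least the weighted sum of
$$J_t^x=\|x_t-\sigma_t^x\|^2+2f_t-a\|b_t^x\|^2,\qquad J_t^y=\|y_t-\sigma_t^y\|^2-2f_t-a\|b_t^y\|^2 .$$
By (6), $|f_t|\le(\|h_t\|+\|h_s\|)\|z_t-z_s\|$. In the synchronized case, monotonicity gives the same lower bound with $f_t=0$. Consider three ranges of $t$.

- For $t<s-n/4$, the terms are $\mathcal O(G^2)$ and have total weight $\mathcal O(\varepsilon)$.
- For $s-n/4\le t<s$, we have $z_t-\sigma_t=-h_s+\mathcal O(\varepsilon G)$. Thus $J_t^x=\|p\|^2+\mathcal O(\varepsilon G^2)$ and $J_t^y=\|r\|^2+\mathcal O(\varepsilon G^2)$.
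- For $s\le t<s+\tau$, only $J_t^y$ occurs. Put $(u,d)=z_t-z_s$. By (6),
$$f_t\le\langle b_t^x-u,u\rangle-\langle r,d\rangle\le\tfrac14\|b_t^x\|^2-\langle r,d\rangle.$$
Also $y_t-\sigma_t^y=d-r+\mathcal O(\varepsilon G)$ and $\|b_t\|\le\|b_s\|\le\|p\|+\mathcal O(\varepsilon G)$. Hence $J_t^y\ge\|r\|^2-\frac12\|p\|^2-C\varepsilon G^2$.

Altogether, $P_{k-1}-P_k\ge\frac12\|h_s\|^2-C\varepsilon G^2$. Apply (13) and take $\varepsilon$ small. ∎

### B.4 A Decreasing Potential

**Lemma B.4.** There are numbers $U_k\ge0$ such that $\Psi_k=\|\hat h_{kn}\|^2+\frac14U_{k-1}$ satisfies $\Psi_2=\mathcal O(R^2)$ and $\Psi_{k+1}\le\Psi_k-\frac12U_k$ for $k\ge1$.

*Proof.* Fix a cycle $k$. Subscripts $0,1,2$ on points refer to the times $kn$, $kn+\tau$, $(k+1)n$, and $\hat h_j=(p_j,r_j)$. Let $Q_j,D_j,\delta_j,\xi_j,W_j$ be the quantities of Lemma B.2 for phase $j\in\{1,2\}$, and put $S_j=1-Q_j$. If $\tau=0$, then $Q_1=1$ and the other quantities of phase 1 vanish. Define
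$$\Delta_k=\|\hat h_0\|^2-\|\hat h_2\|^2,\qquad \delta=\delta_1+\delta_2,\qquad \Gamma=\langle\delta_2,D_2\rangle\ge0,$$
$$\omega_k=\hat y_0-\sigma_{kn}^y+S_2r_0,\qquad I_k=\|e_0\|+\|\omega_k\|,$$
$$M_k^2=\|\delta_1\|^2+\|\delta_2\|^2+\|\xi_1\|^2+W_1+\Gamma+I_k^2/\varepsilon^2 .$$
Abbreviate $M=M_k$. The definitions give $D_j=\xi_j-S_j\hat b_{j-1}$ and
$$\hat b_0=(p_0-e_0^x,\;Q_2r_0+\omega_k),\qquad \hat b_1=(Q_1\hat b_0^x+\xi_1^x+\delta_1^x,\;r_1-e_1^y).\tag{14}$$

**(1) Errors passed to the next cycle.** Since $Q_2\le\varepsilon^4$, (10) and (11) imply
$$\|e_1\|\le\sqrt{2W_1/3}+\varepsilon M,\qquad \xi_2+\delta_2=\mathcal O(\varepsilon^2M),\qquad e_2=\mathcal O(\varepsilon^2M).$$
Furthermore, $\omega_{k+1}=(\hat b_2^-)^y-Q_2r_2=\xi_2^y+\delta_2^y-Q_2(e_1^y+\delta_2^y)$. Therefore
$$I_{k+1}=\mathcal O(\varepsilon^2M_k).\tag{15}$$

**(2) The three-point inequality.** Add (9) for the two phases. The two inner products, without their factor 2, sum to
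$$\Xi-\langle\delta^x,e_0^x\rangle+\langle\delta_1^y,\omega_k-S_2r_0-D_2^y\rangle-\langle\delta_2^y,e_1^y\rangle .$$
Here $\Xi\ge0$ by (7), or by monotonicity if $\tau=0$. By (14) and step (1),
$$\omega_k-S_2r_0-D_2^y=\delta^y-e_1^y+\mathcal O(\varepsilon M).$$
It follows that
$$\begin{aligned}\Delta_k&\ge2\langle\delta^y,\delta_1^y-e_1^y\rangle+\|\xi_1\|^2+\|\delta_2\|^2+W_1-C\varepsilon M^2\\&\ge\|\xi_1\|^2+\|\delta_2^x\|^2+\|\delta_1^y\|^2+\|\delta^y-e_1^y\|^2+\tfrac13W_1-C_1\varepsilon M^2,\end{aligned}$$
for an absolute constant $C_1$. The second line completes a square and uses the bound on $e_1$.

Define $U_k=\Delta_k+(C_1+1)\varepsilon M^2$. Then $U_k\ge\max(\Delta_k,\varepsilon M^2)$, and $\xi_1,\sqrt{W_1},e_1,\delta_2$ are all $\mathcal O(\sqrt{U_k})$.

**(3) Bounding $\delta_1$.** We have $S_1+Q_1S_2=S_2+Q_2S_1=S$. Hence (14) gives
$$D_1+D_2=-S\hat h_2+(0,\xi_1^y+e_1^y)+\mathcal O(\varepsilon M)=-S\hat h_2+\mathcal O(\sqrt{U_k}).\tag{16}$$
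By monotonicity,
$$0\le2\langle\delta,D_1+D_2\rangle\le S(\Delta_k-\|\delta\|^2)+C\|\delta\|\sqrt{U_k}.$$
So $\delta$, and with it $\delta_1$, is $\mathcal O(\sqrt{U_k})$.

**(4) Bounding $\Gamma$.** Let $k\ge1$ and $U=U_{k-1}+U_k$. Let $D_0,\delta_0$ be the increments of $\hat z,\hat h$ from time $(k-1)n$ to time $kn+\tau$. Put $\alpha=Q_1S_2$ and $\beta=S_2$. By (14), and by (16) for both cycles,
$$\delta_0=\mathcal O(\sqrt U),\quad D_2=-(\alpha p_2,\beta r_2)+\mathcal O(\sqrt U),\quad D_0+D_2=-2S\hat h_2+\mathcal O(\sqrt U).$$
Let $\Xi'$ be the expression (7) with $(D_0,\delta_0)$ in place of $(D_1,\delta_1)$. Substituting these estimates gives
$$\alpha\langle\delta_0,D_0\rangle+(2S-\beta)\Gamma+(\beta-\alpha)\Xi'=-\beta(2S-\alpha)\langle\delta_0+\delta_2,\hat h_2\rangle+\mathcal O(U).$$
All three terms on the left are nonnegative, the last being zero if $\tau=0$. Also $2S-\beta\ge1/2$ and
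$$-2\langle\delta_0+\delta_2,\hat h_2\rangle\le\Delta_{k-1}+\Delta_k\le U.$$
Thus $\Gamma=\mathcal O(U)$.

**(5) Conclusion.** By (15), $I_k^2/\varepsilon^2=\mathcal O(U_{k-1})$. We have now shown that $M_k^2\le C(U_{k-1}+U_k)$. For small $\varepsilon$,
$$\Psi_k-\Psi_{k+1}=\tfrac34U_k+\tfrac14U_{k-1}-(C_1+1)\varepsilon M_k^2\ge\tfrac12U_k.$$
In the first two cycles, $\hat h_t$ and $\hat b_t$ are $\mathcal O(R)$. Hence $M_0=\mathcal O(R/\varepsilon)$, and (15) gives $M_1=\mathcal O(R)$. This proves $\Psi_2=\mathcal O(R^2)$. ∎

### B.5 Proof of Theorem 5.1

Lemma B.3 gives $\sum_kG_k^2=\mathcal O(R^2)$. By (13) and Lemma B.4, $\sum_{k\ge2}\Psi_k=\mathcal O(R^2)$. As $\Psi_k$ is nonincreasing, $\Psi_k=\mathcal O(R^2/k)$ for $k\ge2$.

Now (13) gives $G_k\le CR/\sqrt k+\frac12G_{k-1}$, so $G_k=\mathcal O(R/\sqrt{k+1})$. The rate follows from (12). The shift of the time origin is harmless, because the claim for $T\le2n$ follows from $\mathrm{GAP}\le\zeta\,\mathrm{diam}(\mathcal X)$.

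Every cluster point $z^*$ of $(z_t)$ is therefore an equilibrium. For this point, Lemma B.3 and (12) show that $\|z_t-z^*\|$ converges. Its limit must be zero. ∎

### B.6 Proof of Theorem 5.3

Take $v(x,y)=\mu\theta xy$ with $\theta=c_1\sqrt{n/T}\le\ell$, and start at $(1/2,0)$. While projections are inactive, each coordinate of $z_t-\sigma_t$ is a weighted sum of past values of $-F$, with total weight at most 1. Thus $z_t$ moves by $\mathcal O(\theta)$ in $n$ rounds.

The points $w_k=(x_{kn+\tau_1},y_{kn+\tau_2})$ consequently satisfy
$$w_{k+1}=w_k-SF(w_k)+\mathcal O(\theta^2).$$
Since $\langle F(w),w\rangle=0$, we get $\|w_k\|^2=\frac14+\mathcal O(\theta+k\theta^2)$. For a small absolute constant $c_1$, it follows that $\frac14\le\|z_t\|\le\frac34$ up to time $T$, so projections remain inactive. Finally, $\mathrm{GAP}(z_T)=\mu\theta(|x_T|+|y_T|)\ge\mu\theta/4$. ∎

## C. Proof of Theorem 6.1

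We use Lemma B.1, which holds for every schedule. Put $u_t=z_t-\sigma_t$, fix an equilibrium $z^*$, and let
$$H_t=q\|z_t-z^*\|^2+\sum_i\frac a{p_i}\|\sigma_{i,t}-z_i^*\|^2 .$$
Let $\mathbb E_t$ average over the coins that determine $\sigma_{t+1}$. By (8) and monotonicity,
$$\mathbb E_tH_{t+1}\le H_t-a\|u_t\|^2+a^2\|b_t\|^2 .$$
An update by player $i$ subtracts $z_{i,t+1}-\sigma_{i,t}$ from $b_{i,t+1}^-$. With $p=a/16$, Lemma B.1 gives
$$\mathbb E_t\|b_{t+1}\|^2\le(1+p)\|b_{t+1}^-\|^2+2p\|z_{t+1}-\sigma_t\|^2\le\big(1-\tfrac78a\big)\|b_t\|^2+\tfrac a4\|u_t\|^2 .$$
Therefore
$$\mathbb E_t\big[H_{t+1}+2\|b_{t+1}\|^2\big]\le H_t+2\|b_t\|^2-\tfrac a2\big(\|u_t\|^2+\|b_t\|^2\big).$$
Since $h_t=b_t-u_t$, summing gives $\sum_t\mathbb E\|h_t\|^2=\mathcal O(R^2/\min_ip_i)$. This proves the stated bound.

It also follows that $u_t,b_t\to0$ almost surely, so all cluster points are equilibria. By supermartingale convergence, $\sum_i(q+a/p_i)\|z_{i,t}-z_i^*\|^2$ converges almost surely. This holds simultaneously for a countable dense set of equilibria, and hence for all equilibria. Taking $z^*$ to be a cluster point shows that $z_t\to z^*$. ∎
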